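# Efficient Parallel Optimization for Metric Energies with a Linear Number of Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Veksler showed that hierarchical fusion approximates Potts energy with $k$ labels within a factor of $O(\log k)$ by solving $k-1$ max-flow problems, and asked about metric pairwise terms. We obtain the same factor, in expectation, for every metric and all nonnegative unary terms, by solving $O(k)$ max-flow problems on the image graph. This matches the best known factor for any polynomial-time algorithm. Earlier methods reach it by solving a linear program or by running graph-cut moves to convergence. Our max-flow problems can be solved in $O(\log\Phi+\log^6k)$ parallel rounds, where $\Phi$ is the ratio of the largest to the smallest nonzero label distance. For ultrametrics, which include the Potts model, the factor becomes an absolute constant, and a serial version of the algorithm is deterministic. The results are theoretical and the constants are large.

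## 1. Introduction

Graph-cut methods minimize a multi-label energy through a sequence of binary problems, so a natural measure of their cost is the number of max-flow computations. Most optimality bounds for these methods say little about this number, because they describe the labeling reached at convergence [4, 6, 14, 15].

An exception is the theorem of Veksler [20]. For Potts energy with $k$ labels, fusing labelings along a balanced binary tree takes $k-1$ max-flow computations and gives an $O(\log k)$ approximation. The proof is specific to the Potts model, and metric and semi-metric pairwise terms are left open in [20].

For general metrics, the best known factor is $O(\log k)$; see [5] for a recent account. It comes from the linear programming algorithm of Kleinberg and Tardos [11] and the tree embedding of [8]. Kumar and Koller [15] reach the same factor with graph cuts by running the expansion algorithm to convergence at every node of a label tree. Their analysis does not bound the number of cuts in terms of $k$.

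We show that $O(k)$ cuts suffice for an expected factor of $O(\log k)$ with any metric. Each cut is computed on a subgraph of the image graph, and the number of cuts does not depend on the image size or the energy values. For ultrametrics we obtain a constant factor. The table compares the guarantees. As usual, unary terms are nonnegative.

| Method | Pairwise term | Factor | Max-flows | Rounds of max-flows |
|---|---|---|---|---|
| Expansion [4] | Potts | $2$ | until convergence | serial |
| Kumar and Koller [15] | metric | $O(\log k)$ | until convergence | until convergence |
| Veksler [20] | Potts | $O(\log k)$ | $k-1$ | $\lceil\log_2k\rceil$ |
| This paper | metric | $O(\log k)$, expected | $O(k)$ | $O(\log\Phi+\log^6k)$ |
| This paper | ultrametric | $O(1)$ | $O(k)$ | serial |
| This paper | Potts | $O(1)$, expected | $O(k)$ | $O(\log^2k)$ |

The main difficulty is that the solution at a node of the label tree must be good on every subset of the image, since we do not know where its labels will be needed. Convergence provides this property, but a bound on the total energy after a few iterations does not. Moreover, any multiplicative loss compounds along the tree. Our main tool merges $m$ solutions with $O(m/\varepsilon^2)$ cuts. On each subset it loses a factor of $1+2\varepsilon$, plus a boundary term whose coefficient depends on neither $m$ nor $\varepsilon$.

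Compared with [20], we use more rounds and a constant factor more cuts. In Sec. 3.4 we show that preprocessing a connected image graph brings the total size of our max-flow problems below that of $k-1$ image graphs, at a constant loss in the approximation factor.

## 2. Related Work

### 2.1. Metric Energy

Let $P$ be the set of pixels, $E$ the set of neighboring pairs, and $\mathcal L$ a set of $k\ge2$ labels. We minimize

$$f(\boldsymbol x)=\sum_{p\in P}f_p(x_p)+\sum_{\{p,q\}\in E}w_{pq}\,d(x_p,x_q).\tag{1}$$

All $f_p$ and $w_{pq}$ are finite and nonnegative. The distance $d$ is symmetric and nonnegative, with $d(\alpha,\alpha)=0$. It is a metric unless stated otherwise. The Potts model is $d(\alpha,\alpha')=[\alpha\ne\alpha']$.

For $S\subseteq P$, let $f(\boldsymbol x\mid S)$ be the sum of the terms that involve only pixels of $S$. Let $\delta(S)$ be the total weight of the edges with exactly one endpoint in $S$. An edge *touches* $S$ if it has at least one endpoint there. For a vector $c$ indexed by pixels, $c(S)=\sum_{p\in S}c(p)$. We write $s_+=\max(s,0)$.

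A *round* is a set of max-flow computations that do not depend on each other. Our bounds on rounds count max-flow computations only.

### 2.2. Expansion and Fusion Algorithms

An expansion move [4] offers one new label to all pixels, while a fusion move [16] lets each pixel choose between two labelings. A submodular move is found with one max-flow computation [12]. Gupta and Tardos [10] bound the number of moves for truncated linear metrics by proving geometric progress in the total energy. Kumar and Dokania [14] design moves whose guarantees at convergence match those of various rounding procedures. Gridchyn and Kolmogorov [9] find part of an optimal Potts labeling with $O(\log k)$ max-flows, but this part may be empty.

### 2.3. Hierarchical Fusion Algorithm

Hierarchical methods [6, 15, 20] place the labels at the leaves of a tree and combine solutions from the bottom up. In [20], each level adds to the bound a multiple of the boundary cost of the optimal labeling.

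This loss does occur. Take $k=2^h$ and two pixels $p,q$ with $w_{pq}=1$. Put $\alpha_0$ at the leftmost leaf. For $1\le j<h$, put $\alpha_j$ in the subtree that joins $\alpha_0$ at its $j$-th fusion. For $0\le j<h$, set $f_p(\alpha_j)=j/2$ and $f_q(\alpha_j)=2h-j$. One label in the right half has cost zero at $q$, and all other costs are very large. For $j<h$, the $j$-th fusion returns $(\alpha_j,\alpha_j)$. The final energy is therefore at least $(h-1)/2$, while the optimum is at most $1$.

### 2.4. Tree Embeddings

In this paper, a *label tree* $\mathcal T$ is a rooted tree whose leaves are the labels and whose internal nodes have at least two children. Each node $v$ has a scale $\Delta_v$, which is zero exactly at the leaves, and $\Delta_u\le\Delta_v/2$ whenever $u$ is a child of $v$. These are the hierarchically well-separated trees of Bartal [1]. The distance $d_{\mathcal T}(\alpha,\alpha')$ is the scale of the lowest common ancestor of $\alpha$ and $\alpha'$. The tree *dominates* $d$ if $d\le d_{\mathcal T}$.

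We use the following theorem of Fakcharoenphol, Rao and Talwar [8]. For every metric $d$ on $k$ points, one can sample in polynomial time a dominating label tree of height $O(1+\log\Phi)$ such that

$$\mathbb E\,d_{\mathcal T}(\alpha,\alpha')\le O(\log k)\,d(\alpha,\alpha')\quad\text{for all }\alpha,\alpha'.\tag{2}$$

## 3. Efficient Parallel Optimization

We first organize the label tree, then describe the algorithm and prove its optimality bounds. Finally, we reduce the size of the max-flow problems.

### 3.1. Our Label Tree Structure

Fix a label tree $\mathcal T$ that dominates $d$, with root $r$ and height $H$. Let $\mathcal L_v$ be the set of labels below $v$. Following Sleator and Tarjan [17], at each internal node we call one child with the most labels *heavy* and the other children *light*. The *rank* of a node $u$ is $1+\lfloor\log_2|\mathcal L_u|\rfloor$.

The parent of a light node has at least twice as many labels as that node, and hence a larger rank. This has two consequences.

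* The light nodes on a root-to-leaf path have distinct ranks.
* The light nodes of rank $\rho$ have disjoint label sets, so there are at most $k/2^{\rho-1}$ of them.

By the first property, errors that are summable over the ranks stay small on every path. By the second, we can afford polynomially many cuts in $\rho$ for each light node of rank $\rho$.

### 3.2. Our Algorithm

Instead of labelings, we pass vectors of per-pixel costs up the tree.

**Definition.** A *bid* for a label set $K\subseteq\mathcal L$ is a vector $c\in\mathbb R_{\ge0}^P$ together with a possibly randomized procedure. Given any $Q\subseteq P$, the procedure returns $\boldsymbol x\in K^Q$ with $\mathbb E f(\boldsymbol x\mid Q)\le c(Q)$.

For a label $\alpha$, the vector $p\mapsto f_p(\alpha)$ with the constant labeling is a bid. A bid for $K$ is also a bid for any superset of $K$. All cuts are computed from the vectors alone. The procedures run only at the end, with fresh randomness, and compute no cuts.

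In the next four operations, the inputs are bids for a set $K$ in which all distances are at most $\Delta$. The output is again a bid for $K$.

**Fusing.** The operation $\mathrm{FUSE}(c_1,c_2;\Delta)$ uses one max-flow computation to find $\sigma:P\to\{1,2\}$ minimizing

$$\sum_pc_{\sigma(p)}(p)+\Delta\sum_{\{p,q\}\in E}w_{pq}[\sigma(p)\ne\sigma(q)].$$

It returns

$$y(p)=c_{\sigma(p)}(p)+\frac\Delta2\sum_{q:\{p,q\}\in E}w_{pq}[\sigma(p)\ne\sigma(q)].$$

To label $Q$, it calls the procedure of $c_j$ on $Q\cap\sigma^{-1}(j)$. An edge between the two parts costs at most $\Delta w_{pq}$, so $y$ is a bid.

**Mixing.** Let $c_0,\dots,c_m$ be bids, and let $z_0,\dots,z_m:P\to[0,5]$ satisfy $\sum_jz_j(p)\ge1$ for all $p$. Their *mixture* is

$$y(p)=\sum_{j=0}^mz_j(p)c_j(p)+\frac\Delta2\sum_{q:\{p,q\}\in E}w_{pq}\sum_{j=0}^m|z_j(p)-z_j(q)|.\tag{3}$$

To label $Q$, we use the rounding of Kleinberg and Tardos [11]. In each step, choose $j\in\{0,\dots,m\}$ and $\theta\in[0,5)$ uniformly, and put into $Q_j$ all unassigned pixels of $Q$ with $z_j(p)>\theta$. When all pixels are assigned, call the procedure of $c_j$ on $Q_j$ for each $j$. Lemma 1 shows that this is a bid.

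**Refining.** Alg. 1 receives bids $c_1,\dots,c_m$ and a fallback bid $c_0$. Each pixel offers a payment $b(p)\in[0,c_0(p)]$. During a *sweep*, each of the $m$ bids claims its most profitable set among the pixels that are still free. Claimed pixels then lower their offers, and free pixels raise them. The rates are balanced when a pixel is claimed in one fifth of the sweeps. This update is projected online gradient descent [21], and it resembles the subgradient updates of dual decomposition [13].

**Algorithm 1:** $\mathrm{REFINE}(c_0;c_1,\dots,c_m;\Delta,\varepsilon)$

1. Set $\eta:=1/\lceil17/\varepsilon\rceil$, $T:=\eta^{-2}$ and $b^1:=0$.
2. **For** $t=1,\dots,T$:
   * Set $U:=P$ and $N:=0$. Put the indices $1,\dots,m$ in uniformly random order.
   * **While** $N<m$:
     * Take the next $1+\lfloor\eta N(m-N-1)/m\rfloor$ indices as a batch.
     * **For each** $j$ in the batch **in parallel**, let $A_j^t$ be the smallest maximizer over $A\subseteq U$ of
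       $$F_j^t(A)=b^t(A)-c_j(A)-5\Delta\,\delta(A).$$
     * Remove these sets from $U$, and add the batch size to $N$.
   * Set $g^t(p):=-1$ for $p\in U$, and $g^t(p):=4$ otherwise.
   * Set $b^{t+1}(p):=b^t(p)-\eta\,c_0(p)\,g^t(p)$, clipped to $[0,c_0(p)]$.
3. Set $z_j(p):=\frac5T\sum_t[p\in A_j^t]$ for $j\ge1$, and $z_0(p):=\big(1-\sum_{j\ge1}z_j(p)\big)_+$.
4. **Return** the mixture (3).

The function $F_j^t$ is supermodular, so its maximizers are closed under intersection. The smallest one is found by one max-flow computation on the subgraph induced by $U$, with the edges that leave $U$ treated as unary terms.

**Merging.** We obtain the fallback from a problem of half the size, in the manner of a multigrid cycle.

**Algorithm 2:** $\mathrm{MERGE}(c_1,\dots,c_m;\Delta,\varepsilon)$

1. **If** $m=1$, **return** $c_1$.
2. Fuse the bids in pairs, in parallel, keeping one unchanged if $m$ is odd. Call the results $c'_1,\dots,c'_{\lceil m/2\rceil}$.
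3. Set $c_0:=\mathrm{MERGE}(c'_1,\dots,c'_{\lceil m/2\rceil};\Delta,1/2)$.
4. **Return** $\mathrm{REFINE}(c_0;c_1,\dots,c_m;\Delta,\varepsilon)$.

The full algorithm has a parameter $\gamma\in(0,1]$. Put $\varepsilon_\rho=\gamma/(32\rho^{4/3})$.

**Algorithm 3:** HIERARCHICAL MERGING

1. **For each** leaf $\alpha$, set $y^\alpha(p):=f_p(\alpha)$.
2. **For each** internal node $v$, using $\Delta=\Delta_v$:
   * (a) For each rank $\rho$ that occurs among the light children of $v$, merge the bids of the light children of that rank, with $\varepsilon=\varepsilon_\rho$.
   * (b) Merge the results of (a) with $\varepsilon=\varepsilon_R$, where $R$ is the largest of these ranks.
   * (c) Let $y^v$ be the fusion of the result of (b) with the bid of the heavy child.
3. **Return** the labeling $\hat{\boldsymbol x}$ produced by the procedure of $y^r$ on $Q=P$.

Each operation starts as soon as its inputs are available. In the *serial version*, Alg. 1 uses a fixed order and batches of size one, and mixtures are rounded by the deterministic rule of Lemma 1.

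### 3.3. Optimality Bounds

**Theorem 1.** *Let $f$ be an energy (1), let $\mathcal T$ be a label tree of height $H$ that dominates $d$, and let $\gamma\in(0,1]$. Alg. 3 solves $O(k/\gamma^2)$ max-flow problems, each on a subgraph of $(P,E)$ with two added terminals, in $O(H+\gamma^{-3}\log^6k)$ rounds. For every labeling $\boldsymbol x^*$,*

$$\mathbb Ef(\hat{\boldsymbol x})\le(1+\gamma)\Big(\sum_pf_p(x_p^*)+532\sum_{\{p,q\}\in E}w_{pq}\,d_{\mathcal T}(x_p^*,x_q^*)\Big).\tag{4}$$

*The serial version is deterministic, solves the same number of max-flow problems, and satisfies (4) without the expectation. The triangle inequality for $d$ is not required.*

We prove four lemmas and then the theorem. In Lemmas 2–4, the input bids are fixed and expectations are over the random orders.

**Lemma 1.** *The mixture (3) is a bid. If the procedures of $c_0,\dots,c_m$ are deterministic, then the procedure of the mixture can be made deterministic with polynomial extra work.*

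*Proof.* Let $W$ be the set of unassigned pixels of $Q$. Define the cost of a step with index $j$ as the sum of $c_j(p)$ over the pixels it assigns, plus $\Delta w_{pq}$ for each edge inside $W$ of which it assigns exactly one endpoint. The total cost of the steps is at least $\sum_jc_j(Q_j)$ plus $\Delta$ times the weight of the edges between different parts. It therefore bounds the expectation of $f(\boldsymbol x\mid Q)$ given the steps. Let

$$\Psi(W)=\sum_{p\in W}\sum_jz_j(p)c_j(p)+\Delta\sum_{\{p,q\}\in E,\ p,q\in W}w_{pq}\sum_j|z_j(p)-z_j(q)|.$$

The expected cost of the next step is exactly $\Psi(W)/(5(m+1))$. Each pixel of $W$ is assigned with probability at least $1/(5(m+1))$, so each term of $\Psi(W)$ disappears with at least this probability. Hence the expected cost of a step is at most the expected decrease of $\Psi$. The expected total cost is thus at most $\Psi(Q)\le y(Q)$.

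A step that assigns nothing has zero cost and zero decrease. So some nonempty step costs no more than it decreases $\Psi$. There are at most $(m+1)|W|$ distinct nonempty steps, and the deterministic rule picks such a step each time. □

Sets claimed in the same batch may overlap. We next show that the overlap is small. Controlling overlaps by slowly increasing a sampling rate is an idea from parallel set cover [3]. The closest statement we know is the set sampling lemma of Dhulipala, Dinitz, Łącki and Mitrović [7]. The monotonicity of maximizers used below is standard [19].

**Lemma 2.** *For $m\ge2$, a sweep has $O(\eta^{-1}\log m)$ batches. Let $n^t(p)$ be the number of sets $A_j^t$ that contain $p$. Then $\mathbb E\,(n^t(p)-1)_+\le\eta$. In the serial version, $n^t(p)\le1$.*

*Proof.* While $N\le(m-1)/2$, a batch has size at least $\max(1,\eta N/4)$. Afterwards it has size at least $\max(1,\eta(m-N-1)/4)$. This bounds the number of batches. The claim about the serial version is immediate.

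Condition on $b^t$ and drop $t$. Let $A_j(U)$ be the smallest maximizer of $F_j$ within $U$. Suppose $U'\subseteq U$, and put $A=A_j(U)$ and $A'=A_j(U')$. Supermodularity and the optimality of $A$ give

$$F_j(A\cap A')\ge F_j(A')+F_j(A)-F_j(A\cup A')\ge F_j(A').$$

By the minimality of $A'$, we have $A_j(U')\subseteq A_j(U)$.

Reveal the random order one position at a time. Let $U_l$ be the free set at the start of the batch that contains position $l$. Let $I_l$ be the set of indices $j$ that do not occur before position $l$ and satisfy $p\in A_j(U_l)$. The set $I_l$ is determined by the earlier positions, and $I_1\supseteq I_2\supseteq\cdots$.

Let $\tau$ be the first position whose index claims $p$, with $\tau=\infty$ if there is none. Given the earlier positions and $\tau\ge l$, the probability that $\tau=l$ is $|I_l|/(m-l+1)$. Therefore

$$1\ge\mathbb E\sum_{l=1}^m[\tau\ge l]\frac{|I_l|}m\ge\mathbb E\Big([\tau<\infty]\,\frac{\tau|I_\tau|}m\Big).\tag{5}$$

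Now condition on the positions up to a finite $\tau$, and let its batch occupy positions $N+1,\dots,N+n$. Further claims on $p$ can come only from this batch. There are none if $\tau=N+n$. Otherwise their expected number is

$$(|I_\tau|-1)\frac{N+n-\tau}{m-\tau}\le|I_\tau|\frac{n-1}{m-N-1}\le\eta\,\frac{\tau|I_\tau|}m.$$

Taking expectations and using (5) completes the proof. □

The next lemma is the main step. Its coefficient on $c_i(S)$ is exactly one, and its boundary coefficient does not depend on $m$ or $\varepsilon$.

**Lemma 3.** *Let $0<\varepsilon\le1/2$, and let $y$ be the output of Alg. 1. For every $i\in\{1,\dots,m\}$ and every fixed $S\subseteq P$,*

$$\mathbb E\,y(S)\le c_i(S)+\varepsilon\,c_0(S)+32\Delta\,\delta(S).$$

*Proof.* By rescaling the weights, assume $\Delta=1$. Write $\langle\cdot\rangle$ for the average over $t=1,\dots,T$. Let $a^t(p)=1$ if $p$ is free at the end of sweep $t$, and $a^t(p)=0$ otherwise. For each pixel define

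$$s=\langle1-a^t\rangle,\qquad D=\langle b^t(1-a^t)\rangle,\qquad V=\langle b^ta^t\rangle,\qquad\omega=\frac1{1-\min(s,1/5)}\in[1,\tfrac54].$$

Also define

$$B=\Big\langle\sum_{j=1}^m\ \sum_{\{p,q\}\text{ touching }S}w_{pq}\,\big|[p\in A_j^t]-[q\in A_j^t]\big|\Big\rangle.$$

*Step 1: the offers.* We show that at every pixel, in every run,

$$5D+c_0\,(1-5s)_+\le\omega V+12\eta c_0.\tag{6}$$

Fix a pixel and omit it from the notation. If $c_0=0$, both sides vanish. Otherwise take any $b^*\in[0,c_0]$. Clipping does not increase the distance to $b^*$, and $|g^t|\le4$, so

$$(b^{t+1}-b^*)^2\le(b^t-b^*)^2-2\eta c_0\,g^t(b^t-b^*)+16\eta^2c_0^2.$$

Summing over $t$ gives

$$\langle g^t(b^t-b^*)\rangle\le\frac{c_0}{2\eta T}+8\eta c_0\le9\eta c_0.$$

We have $\langle g^tb^t\rangle=4D-V$ and $\langle g^t\rangle=5s-1$. Choose $b^*=c_0$ if $5s<1$, and $b^*=0$ otherwise. Then

$$5D+c_0\,(1-5s)_+\le D+V+9\eta c_0.\tag{7}$$

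Since $D+V\le c_0$, Eq. 7 implies $5D\le(D+V)\min(5s,1)+9\eta c_0$. Hence $V\ge(D+V)/\omega-\frac95\eta c_0$, and so $D+V\le\omega V+\frac94\eta c_0$. Substituting this into (7) proves (6).

*Step 2: the claimed pixels.* By optimality, $F_j^t(A_j^t)\ge F_j^t(A_j^t\setminus S)$. The edges that do not touch $S$ cancel in this comparison. An edge touching $S$ is cut by $A_j^t\setminus S$ exactly when it has an endpoint in $A_j^t\setminus S$. Summing over $j$ and averaging over $t$ gives

$$\Big\langle\sum_jc_j(A_j^t\cap S)\Big\rangle+5B\le\sum_{p\in S}\langle b^t(p)n^t(p)\rangle+5\sum_{\substack{\{p,q\}\in E\\p\in S,\ q\notin S}}w_{pq}\langle n^t(q)\rangle.$$

Now $n^t=(1-a^t)+(n^t-1)_+$ and $0\le b^t\le c_0$. Multiplying by 5 and applying Lemma 2, we get

$$\mathbb E\Big(\sum_{p\in S}\sum_{j\ge1}z_j(p)c_j(p)+25B\Big)\le5\,\mathbb E\,D(S)+5\eta\,c_0(S)+25(1+\eta)\,\delta(S).\tag{8}$$

*Step 3: the free pixels.* Let $Z$ be any set of pixels that are free at the end of sweep $t$. It is disjoint from $A_i^t$, and $A_i^t\cup Z$ was available when $A_i^t$ was chosen. Thus

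$$b^t(Z)-c_i(Z)\le5\big(\delta(A_i^t\cup Z)-\delta(A_i^t)\big)\le5\,\delta(Z).$$

Put $h^t(p)=[p\in S]\,a^t(p)\,\omega(p)$. Apply the last inequality to $Z=\{p:h^t(p)>\theta\}$ and integrate over $\theta\ge0$:

$$\sum_ph^t(p)\big(b^t(p)-c_i(p)\big)\le5\sum_{\{p,q\}\in E}w_{pq}|h^t(p)-h^t(q)|.\tag{9}$$

This holds in every run, so it does not matter that $\omega$ depends on later sweeps.

On an edge leaving $S$ we have $|h^t(p)-h^t(q)|\le5/4$. For an edge inside $S$, note that $\omega$ is a $\frac{25}{16}$-Lipschitz function of $s$. Therefore

$$\langle|h^t(p)-h^t(q)|\rangle\le\tfrac54\langle|a^t(p)-a^t(q)|\rangle+\tfrac{25}{16}|s(p)-s(q)|\le3\langle|a^t(p)-a^t(q)|\rangle.$$

If $a^t(p)\ne a^t(q)$, then some $A_j^t$ cuts the edge. So the average of the right side of (9) is at most $\frac{25}4\delta(S)+15B$. On the left side, $c_i\ge0$, and $\langle h^t(p)\rangle=\omega(p)(1-s(p))\le1$ for $p\in S$. We obtain

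$$\sum_{p\in S}\omega(p)V(p)\le c_i(S)+\tfrac{25}4\,\delta(S)+15B.\tag{10}$$

*Step 4: the mixture.* Since $\sum_{j\ge1}z_j\ge5s$, we have $z_0\le(1-5s)_+$. Also,

$$|z_0(p)-z_0(q)|\le\sum_{j\ge1}|z_j(p)-z_j(q)|.$$

Hence (3) gives

$$y(S)\le\sum_{p\in S}\sum_{j\ge1}z_j(p)c_j(p)+\sum_{p\in S}c_0(p)\,(1-5s(p))_++10B.$$

Take expectations and apply (8), then (6), then (10). The terms in $B$ cancel, because $10-25+15=0$. What remains is

$$\mathbb E\,y(S)\le c_i(S)+17\eta\,c_0(S)+\big(\tfrac{125}4+25\eta\big)\,\delta(S).$$

The lemma follows from $\eta\le\varepsilon/17\le1/34$. □

**Lemma 4.** *Fix $S\subseteq P$ and an input bid $c_i$. The output of FUSE satisfies*

$$y(S)\le c_i(S)+\Delta\,\delta(S).\tag{11}$$

*For $0<\varepsilon\le1/2$, the output of MERGE satisfies*

$$\mathbb E\,y(S)\le(1+2\varepsilon)\,c_i(S)+66\Delta\,\delta(S).\tag{12}$$

*MERGE solves $O(m/\varepsilon^2)$ max-flow problems in $O(\log^2m+\varepsilon^{-3}\log m)$ rounds.*

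*Proof.* For (11) we use the exchange argument of [4, 20]. The value $y(S)$ is at most the part of the fusion objective that comes from pixels in $S$ and edges touching $S$. Setting $\sigma=i$ on $S$ makes this part at most $c_i(S)+\Delta\delta(S)$ and leaves the rest unchanged. Since $\sigma$ is optimal, (11) follows.

We prove (12) by induction on $m$. The case $m=1$ is trivial. For $m\ge2$, Eq. 11 and the induction hypothesis with $\varepsilon=1/2$ give

$$\mathbb E\,c_0(S)\le2\big(c_i(S)+\Delta\delta(S)\big)+66\Delta\delta(S).$$

Apply Lemma 3 conditionally on $c_0$. The coefficient of $c_i(S)$ becomes $1+2\varepsilon$, and that of $\Delta\delta(S)$ becomes $32+68\varepsilon\le66$.

The top call to Alg. 1 solves $mT=O(m/\varepsilon^2)$ problems. By Lemma 2, it takes $O(\varepsilon^{-3}\log m)$ rounds. The recursion has $O(\log m)$ further levels, with $\varepsilon=1/2$ and geometrically decreasing sizes. These levels and the pairwise fusions add $O(m)$ problems and $O(\log^2m)$ rounds. □

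*Proof of Theorem 1.* Since $\mathcal T$ dominates $d$, distances within $\mathcal L_v$ are at most $\Delta_v$. By induction, $y^v$ is a bid for $\mathcal L_v$. In particular, $\mathbb Ef(\hat{\boldsymbol x})\le\mathbb E\,y^r(P)$.

Set $\kappa_u=1$ if $u$ is heavy, and $\kappa_u=e^{4\varepsilon_\rho}$ if $u$ is light of rank $\rho$. Let $u$ be a child of $v$. Its bid passes through one fusion and, if $u$ is light, through two merges with parameters at most $\varepsilon_\rho$. By Lemma 4, for every fixed $S$,

$$\mathbb E\,y^v(S)\le\kappa_u\big(\mathbb E\,y^u(S)+133\,\Delta_v\,\delta(S)\big).\tag{13}$$

Light nodes on a path have distinct ranks, and $\sum_{\rho\ge1}\rho^{-4/3}\le4$. So the product of the $\kappa_u$ along any path is at most $e^{\gamma/2}\le1+\gamma$.

As in [20], let $P^v=\{p:x_p^*\in\mathcal L_v\}$. These sets do not depend on the random orders. The sets $P^u$ of the children of $v$ partition $P^v$, so $y^v(P^v)=\sum_uy^v(P^u)$. Applying (13) with $S=P^u$ from the root downward gives

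$$\mathbb E\,y^r(P)\le(1+\gamma)\Big(\sum_pf_p(x_p^*)+133\sum_{u\ne r}\Delta_{\mathrm{parent}(u)}\,\delta(P^u)\Big).$$

An edge with $x_p^*=x_q^*$ does not appear in the last sum. For any other edge, let $v$ be the lowest common ancestor of $x_p^*$ and $x_q^*$. The edge appears in $\delta(P^u)$ exactly when $u\ne v$ lies on the path from $v$ to one of these two labels. On each of the two paths, the scales of the parents sum to at most $2\Delta_v$. The edge therefore contributes at most $4w_{pq}d_{\mathcal T}(x_p^*,x_q^*)$ to the sum, which proves (4). In the serial version, all the inequalities hold without expectations.

Next we count the max-flow problems. Step (a) solves $O(\rho^{8/3}/\gamma^2)$ problems for each light child of rank $\rho$. Step (b) has at most $R$ inputs, so steps (b) and (c) solve $O(R^{11/3}/\gamma^2)$ problems. We charge these to a light child of rank $R$. By Sec. 3.1, the total is at most

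$$\sum_{\rho\ge1}\frac k{2^{\rho-1}}\cdot O(\rho^4/\gamma^2)=O(k/\gamma^2).$$

Finally, ranks are $O(\log k)$, so every merge takes $O(\gamma^{-3}\log^5k)$ rounds. The bid of a heavy child is needed only in step (c). A chain of dependent operations thus spends one round for each heavy node on a leaf-to-root path, and $O(\gamma^{-3}\log^5k)$ rounds for each light node. A path has at most $H$ heavy nodes and $O(\log k)$ light nodes. □

**Corollary 1.** *For an energy (1), the following factors are achieved with $O(k)$ max-flow computations.*

1. *If $d$ is a metric, the expected factor is $O(\log k)$, in $O(\log\Phi+\log^6k)$ rounds.*
2. *If $d$ is an ultrametric, the factor is $O(1)$. This holds deterministically for the serial version, and in expectation with $O(\log\Phi+\log^6k)$ rounds. For Potts energy, $O(\log^2k)$ rounds suffice.*
3. *If $d$ is a semi-metric and a metric $d'$ with $d\le d'\le\lambda d$ is given, the expected factor is $O(\lambda\log k)$.*

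*Proof.* Take $\gamma=1$ and let $\boldsymbol x^*$ be optimal. For part 1, sample one tree and combine (2) with (4). For part 3, sample the tree for $d'$. For part 2, round every nonzero distance up to a power of two. The result is $d_{\mathcal T}$ for a label tree of height $O(1+\log\Phi)$, with $d\le d_{\mathcal T}\le2d$. For Potts energy this tree is a star, so Alg. 3 reduces to one merge with constant $\varepsilon$ and one fusion. □

The work outside the max-flow computations is nearly linear in $k(|P|+|E|)$. Forming a mixture takes $O(m(|P|+|E|))$ arithmetic operations. Its random rounding takes $O(m\log(2|P|))$ expected steps, each of cost $O(|Q|)$. The sets $Q$ on which any one bid is called are disjoint, because each pixel follows a single chain of calls. So, for fixed $\gamma$ and a given tree, the randomized algorithm uses $O(k(|E|+|P|\log(2|P|)))$ further operations in expectation.

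The proof also shows what fusion alone achieves. If we fuse the bids of the children of each node along a balanced binary tree, then (13) holds with $\kappa_u=1$ and with $\lceil\log_2k\rceil$ in place of $133$. This uses exactly $k-1$ cuts and gives an expected factor of $O(\log^2k)$ for metrics. Lemma 3 removes the second logarithm.

### 3.4. Smaller Max-Flow Problems

All our cuts use the same edge weights up to scaling, so one sparsification serves them all. We use the theorem of Batson, Spielman and Srivastava [2]. For every $\xi>1$ and every weighted graph on $n$ vertices, one can find in deterministic polynomial time a reweighted subgraph with at most $\lceil\xi(n-1)\rceil$ edges whose cut function $\delta'$ satisfies

$$\delta\le\delta'\le\Big(\frac{\sqrt\xi+1}{\sqrt\xi-1}\Big)^2\delta.$$

We then eliminate vertices of low degree, as is done in Laplacian solvers [18].

**Proposition 1.** *Suppose $(P,E)$ is connected with positive weights, and $1\le\beta\le|P|$. After a polynomial-time preprocessing that depends only on the weighted graph and $\beta$, each max-flow problem in Corollary 1 can be reduced to at most $4|P|/\beta$ non-terminal nodes and $6|P|/\beta$ non-terminal edges. The approximation factors are multiplied by $O(\beta^2)$.*

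*Proof.* Take $\xi=1+1/\beta$, which gives weights $w'$ with $\delta\le\delta'\le34\beta^2\delta$. For every labeling,

$$\sum_{\{p,q\}\in E}w_{pq}\,d_{\mathcal T}(x_p,x_q)=\sum_{u\ne r}\frac{\Delta_{\mathrm{parent}(u)}-\Delta_u}2\;\delta(\{p:x_p\in\mathcal L_u\}).$$

Replacing $w$ by $w'$ therefore multiplies this sum by a factor between $1$ and $34\beta^2$. Apply Theorem 1 to the energy with weights $w'$ and distance $d_{\mathcal T}$. This energy is an upper bound on $f$, so the claimed factors follow.

The sparse graph is connected, so its cycle rank is at most $\mu=\lceil(|P|-1)/\beta\rceil\le2|P|/\beta$. Each binary problem is submodular and lives on a subgraph of it. Repeatedly minimize out any variable with at most two neighbors. This leaves a submodular term on those neighbors and does not increase the cycle rank. The smallest optimal set is recovered from that of the reduced problem by back-substitution, with ties broken toward exclusion.

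At the end, $n'$ nodes and $m'$ edges remain, and all degrees are at least three. Thus $3n'/2\le m'\le n'+\mu$, which gives $n'\le2\mu$ and $m'\le3\mu$. □

Let $\beta$ be a sufficiently large constant, with $|P|\ge\beta$. Then all our max-flow problems together are smaller than $k-1$ copies of the image graph, while the factors remain $O(\log k)$ for metrics and $O(1)$ for ultrametrics. The preprocessing does not depend on the labels or the unary terms, but it may take longer than the cuts it saves.

## 4. Conclusions

We showed that $O(k)$ graph cuts give an expected $O(\log k)$ approximation for every metric energy with nonnegative unary terms, and a constant approximation for ultrametric energies. This extends the bound of [20] from the Potts model to all metrics and removes the logarithm for the Potts model itself, with a constant factor more cuts.

We have not optimized the constants or tested the algorithm. For Potts energy, our constant is far above the factor of 2 that expansion reaches at convergence. It remains open whether $O(\log k)$ rounds of image-sized cuts suffice for all metrics, with no dependence on $\Phi$.
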